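# How Improbable Can an Extreme Depth-based Quantile Region Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p(\beta)$ be the probability that a random vector in $\mathbb R^d$, $d\ge2$, has halfspace depth at most $\beta$. Under multivariate regular variation, with extreme value index $\gamma$ and a limit measure that charges every halfspace, $p(\beta)/\beta$ converges as $\beta\downarrow0$. We ask how small the limit can be. If $\gamma\le1/2+1/(2d)$, in particular if the variance is finite, the answer is exactly $d+1$, attained only by spectral measures concentrated on $d+1$ points. For large $d$ this bound already fails at $\gamma=1/2+1.09/d$. For fixed $\gamma>1/2$ the infimum has order $d^{1/(2\gamma)}$, and for $1/2<\gamma\le1$ we find its exact asymptotic constant. For distributions that only have a density and a tail bound $O(t^{-1/\gamma})$, with $\gamma\ge1/2$ fixed, the infimum of $\limsup p(\beta)/\beta$ has the smaller order $(d/\log d)^{1/(2\gamma)}$.

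**Key words.** Extreme value theory, halfspace depth, multivariate quantile, spectral measure, tight frame, wet part.

**JEL codes.** C14, C46.

## 1. Introduction

Halfspace depth turns a multivariate distribution into a nested family of quantile regions. For a random vector $X$ in $\mathbb R^d$ with distribution $P$, the depth $HD(x,P)$ is the infimum of $P(H)$ over the closed halfspaces $H$ containing $x$. Put

$$\mathcal Q(\beta)=\{x\in\mathbb R^d:HD(x,P)\le\beta\},\qquad p(\beta)=P(\mathcal Q(\beta)).$$

Each region thus has two labels, its depth level $\beta$ and its probability $p$. For a continuous distribution on the line and $\beta\le1/2$, they are related by $p=2\beta$. For $d\ge2$, which we assume throughout, the relation depends on $P$. It matters in risk management, where $\beta$ is the exceedance probability of one portfolio and $p$ is the probability of an exceedance in some portfolio.

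He and Einmahl (2014) estimate $\mathcal Q(\beta)$ for very small $p$ under the following condition, in which $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** *There are a $\gamma>0$ and a measure $\nu$ on $\mathbb R^d\setminus\{0\}$, with $\nu(tB)=t^{-1/\gamma}\nu(B)$ for $t>0$, such that*

$$\lim_{t\to\infty}\frac{\mathbb P(X\in tB)}{\mathbb P(\|X\|\ge t)}=\nu(B)<\infty$$

*whenever the Borel set $B$ has positive distance from the origin and a $\nu$-null boundary.*

Under further regularity conditions, their Lemma 5 shows that $p/\beta\to\nu(S)$, where $S=\{z:HD(z,\nu)\le1\}$. They then estimate $\nu(S)$ from the data. We ask which values this constant can take, and above all how small it can be for given $d$ and $\gamma$. The answer changes abruptly just beyond the finite variance boundary $\gamma=1/2$.

In stochastic geometry $p(\beta)$ is the measure of the wet part; see Bárány et al. (2020) and Pafis (2026). The latter uses the general lower bound $2\beta$ given by two opposite halfspaces. The closest dimension-dependent results concern a two-sided relative of $\nu(S)$, the total $\ell_\alpha$ sensitivity of the spectral measure, where $\alpha=1/\gamma$. This quantity is at most $\nu(S)$, and equals $\nu(S)/2$ if $\nu$ is symmetric. It is at least $d^{\alpha/2}$ for $1\le\alpha\le2$ (Chen and Dereziński, 2021) and at least $d/2$ for $\alpha>2$ (Woodruff and Yasuda, 2023). Latała and Nayar (2020) bound it from above.

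These results already give the order of magnitude of the bounds in Theorem 1. We obtain the exact minimum and its minimizers, locate the transition to within $O(1/d)$, and find the sharp asymptotic constant for $1/2<\gamma\le1$. For $\gamma<1$ this constant cannot be approached by symmetric measures, and we need a new construction (Proposition 2). We also show that the orders of magnitude change when Assumption 1 is dropped.

Section 2 states the results. Section 3 compares them with standard models, and Section 4 draws consequences for stress testing and estimation. All proofs are in Section 5.

## 2. Main Results

Write $\alpha=1/\gamma$ and let $\Theta$ be the unit sphere. The spectral measure on $\Theta$ is $\sigma(A)=\nu\{x:\|x\|\ge1,\ x/\|x\|\in A\}$. For $u\in\mathbb R^d$ let $H_u=\{x:u^Tx\ge1\}$. By homogeneity,

$$F(u):=\nu(H_u)=\int_\Theta(u^Tw)_+^\alpha\,\sigma(dw).$$

We impose the nondegeneracy condition of He and Einmahl (2014, Assumption 4).

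**Assumption 2.** *$F(u)>0$ for every $u\ne0$.*

Then $\{F=1\}$ is compact, and we can define $N(z)=\max\{u^Tz:F(u)=1\}$. The following is their Lemma 5, under only the assumptions needed here.

**Proposition 1.** *Under Assumptions 1 and 2, $S=\{N\ge1\}$ and*

$$\lim_{\beta\downarrow0}\frac{p(\beta)}{\beta}=\nu(S)=\int_\Theta N^\alpha\,d\sigma=\int_\Theta\max_{u\in\Theta}\frac{(u^Tw)_+^\alpha}{F(u)}\,\sigma(dw).\tag{1}$$

The number $\nu(S)$ is unchanged by invertible linear maps and by multiplying $\nu$ by a constant, so we need not normalize $\sigma$. Every probability measure $\sigma$ occurs as a spectral measure: multiply a vector with law $\sigma$ by an independent Pareto variable. Let $m(d,\gamma)$ be the infimum of $\nu(S)$ over all $\sigma$ satisfying Assumption 2, and put

$$C_\gamma=2\gamma\,(2\gamma-1)^{\frac1{2\gamma}-1},\qquad \tfrac12<\gamma\le1.$$

Call a random vector $W\in\Theta$ *isotropic* if $\mathbb EW=0$ and $\mathbb EWW^T=I/d$. A prime denotes an independent copy. For uniform $W$, the variable $\sqrt d\,W^TW'$ is asymptotically normal. To approach $m(d,\gamma)$ we need a skewed two-point limit instead. In fact every standardized limit is possible.

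**Proposition 2.** *Let $Z$ have mean 0 and variance 1. There are isotropic unit vectors $W_d\in\mathbb R^d$, $d=2,3,\dots$, such that $\sqrt d\,W_d^TW_d'$ converges in distribution to $Z$.*

Our first theorem holds in every dimension $d\ge2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\gamma\le\frac12+\frac1{2d}$, then*

$$\nu(S)\ge d+1,$$

*with equality if and only if $\sigma$ is concentrated on $d+1$ points. For each such $\gamma$, every value in $[d+1,\infty)$ is attained by some $\sigma$.*

*(b) If $\frac12<\gamma\le1$, then $\nu(S)\ge C_\gamma\,d^{1/(2\gamma)}$.*

The two bounds coincide at $\gamma=\frac12+\frac1{2d}$. The next theorem shows that $C_\gamma$ is best possible and that the margin $1/(2d)$ has the right order.

**Theorem 2.** *(a) For fixed $\frac12<\gamma\le1$,*

$$\lim_{d\to\infty}\frac{m(d,\gamma)}{d^{1/(2\gamma)}}=C_\gamma.$$

*(b) For fixed $s>0$ and a fixed integer $k\ge1$, as $d\to\infty$,*

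$$m\Big(d,\frac12+\frac{s}{2d}\Big)\le d+k^2-s\log k^2+o(1),$$

*with equality if $s=k^2$. In particular, if $s>3/\log4=2.164\ldots$, the left side is less than $d+1$ for all large $d$.*

*(c) For $\gamma>1$ and $G$ standard normal, $1\le m(d,\gamma)/d^{1/(2\gamma)}\le2/\mathbb E|G|^{1/\gamma}$.*

Finally we drop Assumptions 1 and 2. Let $\mathcal P(d,\gamma)$ consist of the distributions on $\mathbb R^d$ that have a density and satisfy $\mathbb P(\|X\|\ge t)=O(t^{-1/\gamma})$. Define

$$m^*(d,\gamma)=\inf_{P\in\mathcal P(d,\gamma)}\ \limsup_{\beta\downarrow0}\frac{p(\beta)}\beta.$$

**Theorem 3.** *(a) For all $\gamma>0$ and all $t\ge1$ with $t>2\gamma$,*

$$m^*(d,\gamma)\ge(d+1-2\gamma d/t)^{1/t}.$$

*In particular, $m^*(d,\gamma)\ge1+(1-2\gamma)d$ for $\gamma<1/2$, and $\limsup p(\beta)/\beta\ge d+1$ whenever $P$ has a density and moments of all orders.*

*(b) For $\gamma\ge1/2$, the ratio $m^*(d,\gamma)/(d/\log d)^{1/(2\gamma)}$ lies between two positive constants depending only on $\gamma$.*

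*(c) For every $d\ge2$ there is a distribution with a density and finite variance for which $\limsup p(\beta)/\beta\le Cd/\log d$, where $C$ is an absolute constant.*

**Remark 1.** Under Assumptions 1 and 2, finite variance forces $\lim p/\beta\ge d+1$. For large $d$, Theorem 2 shows that these assumptions alone do not suffice, and Theorem 3(c) shows that finite variance alone does not suffice either.

**Remark 2.** With $q=1-1/(2\gamma)$ we have $C_\gamma=q^{-q}(1-q)^{-(1-q)}$. Thus $\log C_\gamma$ is a binary entropy, and $C_\gamma$ increases from 1 to 2. For our nearly extremal measures, $q$ is approximately the probability that two independent extreme directions make an acute angle.

**Remark 3.** We do not determine the asymptotic constants in Theorem 2(c) and Theorem 3(b). Nor do we determine where between $\frac12+\frac{0.5}d$ and $\frac12+\frac{1.09}d$ the bound $d+1$ first fails.

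## 3. Examples

The following values come directly from (1). From here on $U$ is uniform on $\Theta$, with law $\omega$.

- **Asymptotic independence.** If $\sigma$ is concentrated on the $2d$ signed coordinate vectors, each contributes 1 to (1), so $\nu(S)=2d$.

- **Symmetric tails with $\gamma=1/2$.** Here $F(u)=u^T\Sigma u/2$, with $\Sigma=\int ww^T\sigma(dw)$. Hence $N(w)^2=2w^T\Sigma^{-1}w$, and $\nu(S)=2d$ whatever the dependence.

- **Elliptical tails.** By linear invariance we may take $\sigma=\omega$, so that

$$\nu(S)=\frac1{\mathbb E(U_1)_+^\alpha}=\frac{2\sqrt\pi\,\Gamma((d+\alpha)/2)}{\Gamma(d/2)\,\Gamma((1+\alpha)/2)}.\tag{2}$$

For the bivariate Cauchy, trivariate Cauchy and bivariate elliptical ($\gamma=1/3$) models simulated by He and Einmahl (2014), formula (2) gives $\pi$, $4$ and $3\pi/2$. Table 1 shows the much wider spread in high dimension.

| $\gamma$ | $1/3$ | $1/2$ | $2/3$ | $1$ |
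|---|---|---|---|---|
| Lower bound of Theorem 1 | 101 | 101 | 55.5 | 20 |
| Elliptical tails | 1263 | 200 | 73.4 | 25.0 |
| Asymptotic independence | 200 | 200 | 200 | 200 |

Table 1: Rounded values of $\nu(S)$ and its lower bound for $d=100$.

## 4. Application

Let $X$ be a vector of losses with a density. The event $X\in\mathcal Q(\beta)$ occurs exactly when some portfolio loss $u^TX$, $u\ne0$, reaches its own Value-at-Risk at level $1-\beta$. McNeil and Smith (2012) use the complementary depth regions as scenario sets for stress testing.

Under Assumptions 1 and 2 and finite variance, Theorem 1 says that $X$ falls outside such a set with probability at least $(d+1+o(1))\beta$. This exceeds half the value under asymptotic independence, however strong the tail dependence is. For Cauchy-type tails and large $d$, the factor can be as low as about $2\sqrt d$.

There is also a consequence for estimation. For a prescribed depth level $\beta$, He and Einmahl (2014, Remark 1) give an estimator $\widehat{\mathcal Q}_n^*$ that needs no estimate of $\nu(S)$. Under the conditions of their Theorem 1, it satisfies $P(\widehat{\mathcal Q}_n^*\Delta\mathcal Q(\beta))/\beta\to0$ in probability. Suppose that the target is the quantile region $\mathcal Q_n$ of prescribed probability $p_n$ and that $\gamma\le\frac12+\frac1{2d}$. Take $\beta=p_n/(d+1)$. The regions are nested, so Theorem 1 gives

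$$P(\mathcal Q_n\setminus\mathcal Q(\beta))=(p_n-p(\beta))_+=o(p_n).$$

Hence $P(\mathcal Q_n\setminus\widehat{\mathcal Q}_n^*)/p_n\to0$ in probability, so the estimator asymptotically covers the target. By the equality case, no larger divisor than $d+1$ has this property for all spectral measures.

## 5. Proofs

**Proof of Proposition 1.** By homogeneity and Assumption 2, a closed halfspace containing the origin has infinite $\nu$-measure. All other closed halfspaces have the form $H_u$. Hence $HD(z,\nu)=N(z)^{-\alpha}$ and

$$S=\{N\ge1\}=\bigcup_{F(u)=1}H_u.$$

Polar coordinates give the two integrals in (1).

Let $V(t)=\mathbb P(\|X\|\ge t)$. By homogeneity, $\partial S$ and all $\partial H_u$ are $\nu$-null. Applying the extended continuous mapping theorem along convergent sequences in the compact set $\{F=1\}$, we see that $P(tH_u)/V(t)\to1$ uniformly on that set. Since $V$ is regularly varying with index $-\alpha$, we can choose $t=t(\beta)$ with $V(t)\sim\beta$. For fixed $\varepsilon\in(0,1)$ and small $\beta$, the uniform convergence gives

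$$(1+\varepsilon)tS\subset\mathcal Q(\beta)\subset(1-\varepsilon)tS.$$

Take probabilities, divide by $\beta$, and let $\beta\downarrow0$ and then $\varepsilon\downarrow0$. □

**Proof of Proposition 2.** Call a law *attainable* if it is a limit of the required kind. By a diagonal argument, weak limits of attainable laws are attainable. Write $e(x)=\exp(2\pi\mathrm ix)$.

*Step 1: quadratic phases.* These building blocks are familiar from mutually unbiased bases (Wootters and Fields, 1989). Exponential sums also underlie the spaces with large projection constants of König (1985).

Let $q$ be an odd prime, $\eta$ the Legendre symbol modulo $q$, and $\epsilon\in\{-1,1\}$. Choose $h\in\mathbb F_q$ with $\eta(h)=\epsilon$. For $y=(a,b)\in\mathbb F_q\times\mathbb F_q^2$ and an integer $k$ not divisible by $q$, define the unit vector

$$\varphi_k(y)=\Big(q^{-1}e\big(k[a(s_1^2-hs_2^2)+b^Ts]/q\big)\Big)_{s\in\mathbb F_q^2}\in\mathbb C^{q^2}.$$

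If $y$ is uniform, averaging over $b$ gives $\mathbb E\varphi_k(y)\varphi_k(y)^*=q^{-2}I$.

For $A\ne0$ in $\mathbb F_q$, the Gauss sum $\sum_se(As^2/q)$ equals $\eta(A)g$, where $g^2=\eta(-1)q$. Completing the square in $s_1$ and $s_2$ therefore yields, for $a\ne a'$,

$$\langle\varphi_k(y),\varphi_k(y')\rangle=\frac\epsilon q\,e(k\xi/q),\qquad \xi=\frac{h^{-1}(b_2-b_2')^2-(b_1-b_1')^2}{4(a-a')}\in\mathbb F_q.\tag{3}$$

Note that neither $\epsilon$ nor $\xi$ depends on $k$.

*Step 2: cosine polynomials.* Let $n_1,\dots,n_J\in\mathbb Z^l$ be nonzero and pairwise nonparallel. Let $c_1,\dots,c_J$ be nonzero reals with $\sum c_j^2=1$, and let $\tau$ be uniform on $(\mathbb R/\mathbb Z)^l$. We claim that the law of

$$\sum_{j=1}^Jc_j\sqrt2\cos(2\pi n_j^T\tau)\tag{4}$$

is attainable.

A rational vector space is not a finite union of proper subspaces. So there are $v_0,\dots,v_J\in\mathbb Z^l$ such that $v_i^Tn_j=0$ if and only if $i=j$. Here and below, $i$ ranges over $0,\dots,J$ and $j$ over $1,\dots,J$. Put $\epsilon_j=\operatorname{sign}c_j$ and $\epsilon_0=\prod_j\epsilon_j$, so that $\prod_{i\ne j}\epsilon_i=\epsilon_j$.

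For large $d$, define $x>0$ by $2x^{2J}\prod_jc_j^{-2}=d$. Let $q_0$ be the largest prime not exceeding $x$, and $q_j$ the largest prime not exceeding $x/|c_j|$. Put

$$D_j=\prod_{i\ne j}q_i^2,\qquad D=\sum_jD_j.$$

Then $2D\le d$. By the prime number theorem, $2D/d\to1$ and $D_j/D\to c_j^2$. For large $d$, the prime $q_i$ is odd and does not divide $v_i^Tn_j$ when $i\ne j$.

Let $\varphi^{(i)}$ be the vectors of Step 1 for $(q_i,\epsilon_i)$. Take independent uniform $y_i=(a_i,b_i)\in\mathbb F_{q_i}^3$, independent of $\tau$, and set

$$W=\bigoplus_{j=1}^J\sqrt{D_j/D}\ e(n_j^T\tau)\bigotimes_{i\ne j}\varphi^{(i)}_{v_i^Tn_j}(y_i)\ \in\mathbb C^D.$$

This is a unit vector. Averaging over $\tau$ shows that $\mathbb EW=0$, that $\mathbb EWW^T=0$, and that $\mathbb EWW^*$ is block diagonal. Step 1 then gives $\mathbb EWW^*=I/D$. Hence $W$ is isotropic as a vector in $\mathbb R^{2D}$.

With probability tending to 1, we have $a_i\ne a_i'$ for all $i$. On this event (3) gives

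$$\sqrt{2D}\,\operatorname{Re}\langle W,W'\rangle=\sum_j\epsilon_j\sqrt{D_j/D}\,\sqrt2\cos(2\pi n_j^T\tilde\tau),\qquad\tilde\tau=\tau-\tau'+\sum_i\frac{\xi_i}{q_i}v_i.$$

The same $\tilde\tau$ serves for every $j$ because $v_j^Tn_j=0$. Given all the $y_i$ and $y_i'$, it is uniform on the torus. So the left side converges in distribution to (4).

To reach dimension exactly $d$, use $W$ with probability $2D/d$, and otherwise a uniform unit vector in the remaining $d-2D$ coordinates. This vector is isotropic and gives the same limit.

*Step 3: approximation.* Let $G$ be standard normal, and let $\mathrm{He}_k$ be the monic Hermite polynomials. The quantile transform and an expansion in $L^2$ show that $Z$ has the law of $\sum_{k\ge1}z_k\mathrm{He}_k(G)/k!$ for some coefficients with $\sum z_k^2/k!=1$.

Let $E_{k,l}$ be the $k$-th elementary symmetric polynomial in the $l$ variables $\sqrt{2/l}\cos(2\pi\tau_1),\dots,\sqrt{2/l}\cos(2\pi\tau_l)$. As $l\to\infty$, the power sums of these variables converge jointly in distribution to $G,1,0,0,\dots$. Newton's identities then become the Hermite recursion, so $(E_{k,l})_{k\le K}$ converges in distribution to $(\mathrm{He}_k(G)/k!)_{k\le K}$. This limit is classical; see Rubin and Vitale (1980).

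The sum $\sum_{k=1}^Kz_kE_{k,l}$ is a cosine polynomial without constant term. Its frequencies lie in $\{-1,0,1\}^l$, so two of them are parallel only if they agree up to sign. Its variance is $\sum_{k\le K}z_k^2\binom lkl^{-k}$. After merging equal cosines and dividing by the standard deviation, it has the form (4). Letting $l\to\infty$ and then $K\to\infty$ shows that the law of $Z$ is attainable. □

Theorem 1 rests on two lemmas. In both, $\alpha>1$, and we write

$$r=\frac\alpha{\alpha-1},\qquad\theta=(2-\alpha)_+.$$

The first lemma is a form of Dupin's theorem that a minimizing hyperplane has its barycenter at the point in question; see Nagy et al. (2019).

**Lemma 1.** *Let $\mu$ be the image of $N(w)^\alpha\sigma(dw)$ under $w\mapsto w/N(w)$, a measure on $\partial S$ of total mass $\nu(S)$. There is a Borel kernel $T:\partial S\times\partial S\to[0,1]$ such that $T(x,y)=1$ if and only if $x=y$, and*

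$$\int T(x,y)^r\mu(dy)=1,\qquad\int T(x,y)\,y\,\mu(dy)=x,\qquad x\in\partial S.\tag{5}$$

*Proof.* We have $F(u)=\int(u^Ty)_+^\alpha\mu(dy)$, and $F$ is continuously differentiable. For $x\in\partial S=\{N=1\}$, the set of $u$ with $F(u)=u^Tx=1$ is nonempty and compact. Its graph is closed, so there is a Borel selection $u_x$. Every $u$ in this set maximizes $u^Tx$ on $\{F=1\}$. Lagrange's condition and Euler's identity therefore give

$$\nabla F(u)=\alpha x.\tag{6}$$

Put $T(x,y)=(u_x^Ty)_+^{\alpha-1}$. Since $u_x^Ty\le N(y)=1$, we have $0\le T\le1$, and clearly $T(x,x)=1$. The identities (5) restate $F(u_x)=1$ and (6). If $T(x,y)=1$, then (6) applies to $u_x$ at both $x$ and $y$, so $x=y$. □

Bounding repeated eigenvalues by a Hilbert–Schmidt norm is a standard device for graphs; see Nikiforov (2015) and, for the connection with projection constants, Sivashankar et al. (2026). Our kernel is not symmetric, so we first conjugate it.

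**Lemma 2.** *Let $\mu$ be a finite measure on $B$, and let $T:B\times B\to[0,1]$ be measurable. Suppose the integral operator $T$ on $L^2(\mu)$ has spectral radius $\lambda>0$ and linearly independent eigenfunctions $f_1,\dots,f_n$ with real eigenvalues $\lambda_1,\dots,\lambda_n$. Then*

$$\sum_{i=1}^n\lambda_i^2\le\lambda^\theta\int\Big(\int T(x,y)^r\mu(dy)\Big)^{1-\theta}\mu(dx).$$

*Proof.* Gram–Schmidt turns the $f_i$ into orthonormal functions $e_i$ with $\langle Te_i,e_i\rangle=\lambda_i$. This gives Schur's inequality $\sum\lambda_i^2\le\iint T^2$. If $\alpha\ge2$, then $\theta=0$ and $T^2\le T^r$, which proves the claim.

Let $\alpha<2$ and $s>\lambda$, and put $g=\sum_{k\ge0}s^{-k}T^k\mathbf 1$, where $T^k$ denotes the operator power. Then $g=1+Tg/s$. So $g$ is bounded, $g\ge1$ and $Tg\le sg$. The kernel $T(x,y)(g(y)/g(x))^{\theta/2}$ has eigenfunctions $g^{-\theta/2}f_i$, with the same eigenvalues. Since $\theta+r(1-\theta)=2$, the inequalities of Schur and Hölder give

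$$\begin{aligned}\sum\lambda_i^2&\le\int g(x)^{-\theta}\int\big(T(x,y)g(y)\big)^\theta\big(T(x,y)^r\big)^{1-\theta}\mu(dy)\,\mu(dx)\\&\le s^\theta\int\Big(\int T(x,y)^r\mu(dy)\Big)^{1-\theta}\mu(dx).\end{aligned}$$

Now let $s\downarrow\lambda$. □

We also use the Krein–Rutman theorem (Deimling, 1985, Theorem 19.2): a compact operator on $L^2(\mu)$ that preserves nonnegativity and has spectral radius $\lambda>0$ has a nonzero, nonnegative eigenfunction with eigenvalue $\lambda$.

**Proof of Theorem 1.** *The bounds.* Let $\alpha>1$, and take $\mu$ and $T$ from Lemma 1. By (5), the operator $T$ fixes every linear function, so its spectral radius $\lambda$ is at least 1. By Assumption 2, every nonzero linear function is negative on a set of positive $\mu$-measure. Hence the linear functions form a $d$-dimensional subspace of $L^2(\mu)$, and the Krein–Rutman eigenfunction lies outside it. Lemma 2 and (5) give

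$$\nu(S)\ge(d+\lambda^2)\lambda^{-\theta}.\tag{7}$$

The derivative of the right side in $\lambda$ has the sign of $(2-\theta)\lambda^2-\theta d$. The condition in (a) is equivalent to $\theta\le2/(d+1)$. Under it, the right side is strictly increasing on $[1,\infty)$, so $\nu(S)\ge d+1$.

For $1/2<\gamma<1$, the minimum of the right side over $\lambda>0$ is attained at $\lambda^2=(2\gamma-1)d$ and equals $C_\gamma d^{1/(2\gamma)}$. For fixed $\sigma$, the last integral in (1) is continuous in $\alpha$, so the bound extends to $\gamma=1$. This proves (b).

*Equality in (a).* By (5), every atom of $\mu$ has mass at most 1. So if $\sigma$ is concentrated on $d+1$ points, then $\nu(S)\le d+1$ and equality holds. Such measures satisfying Assumption 2 exist, for example on the vertices of a regular simplex.

Conversely, suppose $\nu(S)=d+1$. Then (7) forces $\lambda=1$, so the fixed space of $T$ has dimension at least $d+1$. Let $A$ be the set of atoms of $\mu$ of mass 1, let $j=|A|$, and put $B=\partial S\setminus A$. Then $\mu(B)=d+1-j$, and it suffices to show that $j=d+1$.

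Suppose $j\le d$. The fixed functions of $T$ that vanish on $A$ form a space of dimension at least $d+1-j\ge1$. They are also fixed by the operator $T_B$ obtained by restricting the kernel to $B\times B$. Since $T$ dominates $T_B$, the spectral radius of $T_B$ is exactly 1. Lemma 2 and (5) yield

$$d+1-j\le\int_B\Big(\int_BT(x,y)^r\mu(dy)\Big)^{1-\theta}\mu(dx)\le\mu(B)=d+1-j.$$

Consequently,

$$\int_BT(x,y)^r\mu(dy)=1\quad\text{for almost every }x\in B.\tag{8}$$

The Krein–Rutman theorem for the adjoint of $T_B$ gives a nonzero $\psi\ge0$ with $\int_B\psi(x)T(x,y)\mu(dx)=\psi(y)$. Integrating over $y$ and using (8), we obtain

$$\int_B\psi(x)\int_B\big(T(x,y)-T(x,y)^r\big)\mu(dy)\,\mu(dx)=0.$$

The integrand is nonnegative. So there is an $x\in B$ that satisfies (8) and has $T(x,y)\in\{0,1\}$ for almost every $y\in B$. As $T(x,y)=1$ only for $y=x$, we get $\mu\{x\}=1$. This contradicts $x\notin A$.

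*The range in (a).* Take $n$ distinct unit vectors $w_1,\dots,w_n$, in this order, on a quarter circle. Choose $u_j$ with $u_j^Tw_j=1$ and $u_j^Tw_i\le0$ for $i>j$. For

$$\sigma=\sum_{j=1}^n\varepsilon^{n-j}\delta_{w_j}+\varepsilon^n\omega$$

we have $F(u_j)=\varepsilon^{n-j}(1+O(\varepsilon))$ as $\varepsilon\downarrow0$. By (1), $\nu(S)\ge n-O(\varepsilon)$, so $\nu(S)$ is unbounded. The measures satisfying Assumption 2 form a convex set, and (1) is continuous along segments in this set. Hence all values in $[d+1,\infty)$ occur. □

**Proof of Theorem 2.** (a) By Theorem 1(b), only an upper bound is needed. Put

$$q=1-\alpha/2,\qquad a=\sqrt{(1-q)/q},\qquad b=1/a.$$

Let $Z$ equal $a$ with probability $q$ and $-b$ otherwise, so that $Z$ has mean 0 and variance 1. Take $W=W_d$ from Proposition 2, and write $V=\sqrt d\,W'$ and $Z_d=W^TV$. For $\varepsilon>0$ let

$$\sigma=d^{\alpha/2}\big(\operatorname{law}(W)+\varepsilon\omega\big).$$

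We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and set $r=\infty$ if $\alpha=1$.

The variable $\sqrt d\,U_1$ is symmetric, with variance 1 and fourth moment at most 3. By Hölder's inequality, its positive part has mean at least $1/(2\sqrt3)>1/4$. Hence $F(u)=1$ implies

$$\|(u^TV)_+\|_\alpha\le1,\qquad\|u^TV\|_2=\|u\|\le4\varepsilon^{-\gamma}.$$

Let $\Pi$ be the nearest-point map from $\mathbb R$ onto $[-b,a]$. By isotropy,

$$u^Tw=\mathbb E\big[u^TV\,(\Pi(w^TV)+b)\big]+\mathbb E\big[u^TV\,(w^TV-\Pi(w^TV))\big].$$

Since $\Pi+b\ge0$, Hölder's inequality gives

$$N(w)\le\|\Pi(w^TV)+b\|_r+4\varepsilon^{-\gamma}\|w^TV-\Pi(w^TV)\|_2.\tag{9}$$

Now integrate over $w$ with respect to the law of $W$. As $1\le\alpha\le2\le r$,

$$\|N(W)\|_\alpha\le\|\Pi(Z_d)+b\|_r+4\varepsilon^{-\gamma}\|Z_d-\Pi(Z_d)\|_2.$$

The $Z_d$ converge in distribution to $Z$ and $\mathbb EZ_d^2=1=\mathbb EZ^2$, so the $Z_d^2$ are uniformly integrable. The last term therefore tends to 0. The first term has upper limit at most $(a+b)q^{1/r}$, and $a+b=(q(1-q))^{-1/2}$. Thus

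$$\limsup_{d\to\infty}\mathbb EN(W)^\alpha\le(q(1-q))^{-\alpha/2}q^{\alpha-1}=C_\gamma.$$

It remains to bound the contribution of $\omega$. Inequality (9) also holds with $a$ and $b$ both replaced by $L=\varepsilon^{-\gamma/2}$. For $U$ independent of $V$, the variable $U^TV$ has the law of $\sqrt d\,U_1$. Using $(|z|-L)_+\le z^2/L$, we find

$$\|N(U)\|_\alpha\le2L+4\sqrt3\,\varepsilon^{-\gamma}/L\le9\varepsilon^{-\gamma/2}.$$

By (1), $d^{-\alpha/2}\nu(S)=\mathbb EN(W)^\alpha+\varepsilon\,\mathbb EN(U)^\alpha$. This has upper limit at most $C_\gamma+81\sqrt\varepsilon$. Let $\varepsilon\downarrow0$.

(b) Put $n=d+1$, and identify $\mathbb R^d$ with the vectors in $\mathbb R^n$ whose coordinates sum to zero. Let $A$ be a uniform $k$-subset of $\{1,\dots,n\}$, let $W$ be the normalization of $\mathbf 1_A-(k/n)\mathbf 1$, and let $\sigma$ be its law. By permutation symmetry $W$ is isotropic, so Assumption 2 holds.

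For large $d$ we have $\alpha>1$, so $F$ is convex. Let $w$ correspond to the set $A$. Averaging any $u$ with $u^Tw=1$ over the permutations preserving $A$ produces $w$, whence $F(u)\ge F(w)$. It follows from (1) that

$$\frac1{\nu(S)}=\mathbb EY_+^\alpha,\qquad Y=W^TW'=\frac{J-k^2/n}{k-k^2/n},\qquad J=|A\cap A'|.$$

There are three cases:

- $J=0$ has probability $1-O(1/d)$, and then $Y=-k/(n-k)$.
- $J=1$ has probability $k^2/d+O(d^{-2})$, and then $Y=1/k+O(1/d)$.
- $J\ge2$ has probability $O(d^{-2})$, and then $1/k\le Y\le1$ for large $d$.

Since $\mathbb EY^2=1/d$ and $\alpha=2-2s/d+O(d^{-2})$, we get

$$\mathbb EY_+^2=\frac1d-\frac{k^2}{d^2}+O(d^{-3}),\qquad\mathbb E(Y_+^\alpha-Y_+^2)=\frac{2s\log k}{d^2}+O(d^{-3}).$$

Hence $\nu(S)=d+k^2-s\log k^2+o(1)$. The lower bound of Theorem 1(b) equals

$$(d+s)s^{-s/(d+s)}=d+s-s\log s+o(1),$$

which matches when $s=k^2$. The last assertion follows by taking $k=2$.

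(c) The upper bound follows from (2) and the inequality $\mathbb E|G|^\alpha\le d^{\alpha/2}\mathbb E|U_1|^\alpha$. For the lower bound we use the position of Lewis (1978), as Chen and Dereziński (2021) do for $\alpha\ge1$.

We have $\int\|Aw\|^\alpha\sigma(dw)\ge\|A\|_{\mathrm{op}}^\alpha\min_\Theta F$, so this integral attains its minimum over matrices $A$ with determinant 1. After a linear transformation and a normalization, we may assume that $A=I$ is a minimizer and that $\sigma(\Theta)=1$. Differentiating along $e^{tB}$, for $\operatorname{tr}B=0$, gives $\int ww^T\sigma(dw)=I/d$. Jensen's inequality now yields $F(w)\le d^{-\alpha/2}$ on $\Theta$. Take $u=w$ in (1). □

**Proof of Theorem 3.** (a) We use a log-determinant argument of the kind known from stochastic regression (Lai and Wei, 1982).

Let $P\in\mathcal P(d,\gamma)$, and suppose that $p(\beta)\le K\beta$ for $0<\beta\le\beta_0<1$. It suffices to prove that $K^t\ge d+1-2\gamma d/t$. Every halfspace of probability $\beta$ lies in $\mathcal Q(\beta)$, so $p(\beta)\ge\beta$ and $K\ge1$.

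Write $D=HD(X,P)$, which is almost surely positive, and let $\tilde x=(1,x^T)^T$. Define

$$M(\beta)=\mathbb E\big[\tilde X\tilde X^TD^{t-1};\ D\le\beta\big].$$

Since $HD(x,P)\le\mathbb P(\|X\|\ge\|x\|)$, the variable $\|X\|^2D^{2\gamma}$ is bounded. A dyadic decomposition gives $\mathbb E[D^{c-1};D\le\beta]=O(\beta^c)$ for every $c>0$. So $M(\beta)$ is finite, with first diagonal entry $O(\beta^t)$ and other diagonal entries $O(\beta^{t-2\gamma})$. It is positive definite because $P$ has a density and $p(\beta)>0$. By Hadamard's inequality,

$$\det M(\beta)=O\big(\beta^{(d+1)t-2\gamma d}\big).\tag{10}$$

Next let $\beta\le\beta_0$, let $HD(x,P)\ge\beta$, and let $v^T\tilde x=1$. The set $\{y:v^T\tilde y\ge1\}$ is either $\mathbb R^d$ or a halfspace containing $x$. It therefore contains a halfspace $H$ with $P(H)=\beta$, and $H\subset\mathcal Q(\beta)$. For $0<z\le\beta/K$ we have $\mathbb P(X\in H,\ D>z)\ge\beta-Kz$, so

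$$v^TM(\beta)v\ge\mathbb E[D^{t-1};X\in H]\ge\frac{\beta^t}{tK^{t-1}}.$$

Minimizing over $v$ gives

$$\tilde x^TM(\beta)^{-1}\tilde x\le tK^{t-1}\beta^{-t}.\tag{11}$$

Fix $\delta\in(0,1)$, and put $\beta_i=\delta^i\beta_0$ and $M_i=M(\beta_i)$. By concavity of $\log\det$ and (11),

$$\log\frac{\det M_i}{\det M_{i+1}}\le\operatorname{tr}\big(M_{i+1}^{-1}(M_i-M_{i+1})\big)\le tK^{t-1}\delta^{-t}\,\frac{p(\beta_i)-p(\beta_{i+1})}{\beta_i}.$$

Summation by parts shows that

$$\sum_{i=0}^{n-1}\frac{p(\beta_i)-p(\beta_{i+1})}{\beta_i}\le K+nK(1-\delta).$$

Sum over $i$, compare with (10), divide by $n$ and let $n\to\infty$. This yields

$$\big((d+1)t-2\gamma d\big)\log(1/\delta)\le tK^t\delta^{-t}(1-\delta).$$

Letting $\delta\uparrow1$ proves the claim. For the special cases take $t=1$, and let $\gamma\downarrow0$ if all moments are finite.

(b) Taking $t=2\gamma(1+1/\log d)$ in (a) gives

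$$m^*(d,\gamma)\ge\Big(\frac d{1+\log d}\Big)^{1/t}\ge\Big(\frac d{\mathrm e\,(1+\log d)}\Big)^{1/(2\gamma)}.$$

For the upper bound we place mass on spheres of growing radius. Bárány et al. (2020) use concentric spheres to make $p(\beta)/\beta$ oscillate. We cycle through orthogonal subspaces, so that the peaks of the oscillations occur at different levels.

Put $n=\lceil\log d\rceil$ and $k=\lceil d/n\rceil$. Split $\mathbb R^d$ into orthogonal subspaces $E_0,\dots,E_{n-1}$ with dimensions between 1 and $k$. Define $\rho$ by $\rho^n=4\sqrt k$, and put $\delta=\rho^{-\alpha}$. Let $\mathbb P(J=i)=(1-\delta)\delta^i$ for $i\ge0$. Given $J=i$, let $Y$ be uniform on the sphere of radius $\rho^i$ in $E_{i\bmod n}$. Let $X$ be the sum of $Y$ and an independent vector uniform on the unit ball of $\mathbb R^d$. Since $\mathbb P(\delta^J\le z)\le z$ for $z>0$, the law of $X$ belongs to $\mathcal P(d,\gamma)$.

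Let $y$ lie on the $i$-th sphere, let $\|x-y\|\le1$, and let $u\in\Theta$. Then

$$\mathbb P(u^TX\ge u^Tx)\ge\mathbb P(u^TY\ge u^Ty+2).$$

If $u^Ty\le2$, the right side is at least $c_0=\inf_{u\in\Theta}\mathbb P(u^TY\ge4)$. This constant is positive, because each $u$ has a projection of length at least $n^{-1/2}$ on some $E_j$.

If $u^Ty>2$, let $\bar u$ be the projection of $u$ on $E_{i\bmod n}$. Given $J=i+n$, symmetry and the Paley–Zygmund inequality show that, with probability at least $\frac12\cdot\frac{(3/4)^2}3=\frac3{32}$,

$$u^TY\ge\frac{\rho^{i+n}\|\bar u\|}{2\sqrt k}=2\rho^i\|\bar u\|\ge2u^Ty\ge u^Ty+2.$$

Combining the two cases, $HD(X,P)\ge\min\{c_0,\frac3{32}(1-\delta)\delta^{J+n}\}$ almost surely. For $\beta<c_0$ it follows that

$$\frac{p(\beta)}\beta\le\frac{32}{3(1-\delta)\delta^n}=\frac{32\,(16k)^{1/(2\gamma)}}{3(1-\rho^{-1/\gamma})}.\tag{12}$$

Here $k\le2d/\log d$. Also $\rho>1$ for every $d$ and $\rho\to\sqrt{\mathrm e}$, so $\rho$ is bounded away from 1. This proves (b).

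(c) The construction and (12) are valid for every $\gamma>0$, and the bound is continuous in $\gamma$. For given $d$, choose $\gamma<1/2$ so that the bound is at most twice its value at $\gamma=1/2$. The resulting distribution has finite variance. □
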